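# SELECTION OF NONCRITICAL LAGRANGE MULTIPLIERS BY SLOWLY VANISHING RANDOM ERRORS IN THE SAFEGUARDED METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the safeguarded method of multipliers near a solution of a twice continuously differentiable optimization problem with nonunique Lagrange multipliers. Some multiplier strictly within the safeguarding bounds is assumed to satisfy the second-order sufficient condition. No constraint qualification is required, and the dual starting point is arbitrary. The subproblems carry gradient errors $\tau_k\omega^k$, where the $\omega^k$ are independent, identically distributed, bounded, centered and nondegenerate. The inverse penalty parameters $\sigma_k$ are small, and $\{\tau_k^2/\sigma_k\}$ is square summable but not summable. We prove that, almost surely, the dual iterates forget their starting point and approach a deterministic compact set of multipliers satisfying second-order sufficiency. In particular, critical multipliers, which can attract the exact method, are avoided. If $\sigma_k\to0$, this set consists of the minimizers of an explicit convex barrier function. Two settings are covered. When a strictly complementary multiplier exists, as it always does for equality constraints, we allow fixed penalty parameters and any localized second-order stationary points of the subproblems, provided $\tau_k$ decreases regularly. Without strict complementarity, we require $\sigma_k\to0$ and global minimization of the subproblems over a small ball.

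**Key words:** augmented Lagrangian, method of multipliers, critical Lagrange multiplier, second-order sufficiency, random errors, stochastic approximation.

**AMS subject classifications.** 65K05, 90C30, 62L20.

# 1 Introduction

This paper asks which Lagrange multiplier is found by the inexact method of multipliers when there are many to choose from. Consider the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad h_i(x)=0,\ \ 1\le i\le l_0,\qquad h_i(x)\le0,\ \ l_0<i\le l, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ are twice continuously differentiable near a stationary point $\bar x$. Set $K=\mathbb R^{l_0}\times\mathbb R^{l-l_0}_+$, and let $\pi_S$ denote the projection onto a closed convex set $S$. The Lagrangian and the augmented Lagrangian are

$$
L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle,\qquad 
L_\sigma(x,\lambda)=f(x)+\frac\sigma2\left(\|\pi_K(\lambda+h(x)/\sigma)\|^2-\|\lambda\|^2\right).
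$$

As in [1], multiplier estimates are kept in a box $\Lambda=K\cap[-a,a]^l$. Given $\tilde\lambda^{k-1}\in\Lambda$, the method computes an approximate minimizer $x^k$ of $L_{\sigma_k}(\cdot,\tilde\lambda^{k-1})$ and sets

$$
\lambda^k=\pi_K\big(\tilde\lambda^{k-1}+h(x^k)/\sigma_k\big),\qquad \tilde\lambda^k=\pi_\Lambda(\lambda^k). \tag{1.2}
$$

The classical local theory [2] assumes linear independence of the active constraint gradients. Fernández and Solodov [6] showed that it suffices to start near a multiplier satisfying the second-order sufficient condition (SOSC). For equality constraints, Izmailov, Kurennoy and Solodov [8] replaced SOSC by noncriticality. In [6, 8] the errors are negligible relative to the residual, and the dual limit is close to the starting point. Thus a good multiplier is obtained provided one was approximately known beforehand. From other starting points the method may be attracted to a critical multiplier and converge slowly; see [7, 11], Example 3.1 below, and [9] for Newton-type methods.

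We show that larger errors, if random, remove the dependence on the starting point. To see why, suppose that there are only equality constraints and that $h'(\bar x)=0$. Let $H(\lambda)$ be the Hessian of $L(\cdot,\lambda)$ at $\bar x$. A gradient error $\tau_k\omega^k$ displaces the primal iterate by about $\tau_kH(\lambda)^{-1}\omega^k$. If $\omega^k$ has covariance $\Omega$, the mean dual step is then about

$$
-\frac{\tau_k^2}{2\sigma_k}\,\Phi'(\lambda),\qquad \Phi(\lambda)=\operatorname{tr}\big(\Omega H(\lambda)^{-1}\big).
$$

The function $\Phi$ is a convex barrier for the set of multipliers satisfying SOSC. This suggests that the method minimizes $\Phi$ when $\sum\tau_k^2/\sigma_k=\infty$.

The calculation is only heuristic, and it fails at critical multipliers, where $H(\lambda)$ is singular. Our proofs never invert $H(\lambda^k)$. They rest on pathwise inequalities that remain valid while the iterates cross the critical set.

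We assume that SOSC holds at some unknown multiplier strictly within the bounds $\pm a$, that the penalty is large enough, and that the errors are as in Section 2.2. Theorem 3.1 covers problems having a strictly complementary multiplier, with fixed or increasing penalties. Theorem 4.1 dispenses with strict complementarity when $\sigma_k\to0$ and the subproblems are minimized over a ball. In both cases, almost surely, all dual accumulation points satisfy SOSC and belong to a set that does not depend on the starting point. The results are local in $x$ and global in $\lambda$. They supply the proximity to a good multiplier that [6, 8] assume. We know of no earlier result of this kind for the method of multipliers.

Several related ideas should be credited. Selection by a slowly vanishing term is known for the convex proximal point method [4], where the selecting function is put in by hand. Under the Mangasarian–Fromovitz condition, logarithmic barrier methods select a central multiplier [19], but centrality there refers to sign constraints rather than curvature. Drift caused by noise along a stable manifold of equilibria is studied in [12, 14], and avoidance of linearly unstable points in [16]. Neither situation covers critical multipliers, where the linearization degenerates. For stochastic proximal iterations see [3], and for the effect of sampled constraints on primal-dual dynamics see [15]. Our energy estimates descend from the monotonicity argument of [17], and averaging over windows is the technique of [13].

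Section 2 describes the setting and gives the basic estimates. Sections 3 and 4 prove the two theorems, and Section 5 discusses consequences and open questions. A lemma on random series is placed in the Appendix. All vector norms are Euclidean.

# 2 Preliminaries

## 2.1 Second-order sufficiency and the barrier

Let $\mathcal M$ be the set of Lagrange multipliers associated with $\bar x$, and put

$$
\mathcal M_\Lambda=\mathcal M\cap\Lambda,\qquad B=h'(\bar x),\qquad H(\lambda)=\frac{\partial^2L}{\partial x^2}(\bar x,\lambda).
$$

The critical cone $\mathcal C$ consists of those $\xi$ for which $\langle f'(\bar x),\xi\rangle=0$, $(B\xi)_i=0$ for the equalities, and $(B\xi)_i\le0$ for the active inequalities. SOSC holds at $\lambda\in\mathcal M$ if $\langle H(\lambda)\xi,\xi\rangle>0$ for all $\xi\in\mathcal C\setminus\{0\}$.

For equality constraints, $\lambda$ is *critical* if $H(\lambda)\xi\in\operatorname{im}B^{\rm T}$ for some nonzero $\xi\in\ker B$. We refer to [8, Section 4] for the general definition, and use only the fact that SOSC implies noncriticality.

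The first of the following assumptions is in force throughout. The second is used in Section 3.

**(A1)** SOSC holds at some $\lambda^\circ\in\mathcal M$ with $\max_i|\lambda^\circ_i|<a$.

**(A2)** Some multiplier in $\mathcal M$ is positive on all active inequality constraints.

Moving $\lambda^\circ$ slightly toward the relative interior of $\mathcal M$, we may assume that an inequality component of $\lambda^\circ$ vanishes only if it vanishes on all of $\mathcal M$.

For $x$ near $\bar x$ and small $\sigma_k$, inactive constraints contribute constants to $L_{\sigma_k}(\cdot,\tilde\lambda^{k-1})$ and zeros to $\lambda^k$. We therefore discard them, and assume in the proofs that $\bar x=0$ and $h(0)=0$. Then $\mathcal M=\{\lambda\in K\mid f'(0)+B^{\rm T}\lambda=0\}$.

Let $\omega^k$, $k\in\mathbb Z$, be independent copies of a random vector $\omega\in\mathbb R^n$ such that

$$
\|\omega\|\le1,\qquad \mathbb E\,\omega=0,\qquad \Omega=\mathbb E\,\omega\omega^{\rm T}\succ0 .
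$$

Define

$$
\varphi(\lambda,\omega)=\sup_{\xi\in\mathcal C}\big(2\langle\omega,\xi\rangle-\langle H(\lambda)\xi,\xi\rangle\big),\qquad \Phi(\lambda)=\mathbb E\,\varphi(\lambda,\omega). \tag{2.1}
$$

The function $\Phi$ is nonnegative and convex, and it is lower semicontinuous by Fatou's lemma. If $\langle H(\lambda)\xi,\xi\rangle\ge\gamma\|\xi\|^2$ on $\mathcal C$ with $\gamma>0$, the supremum can be restricted to $\|\xi\|\le2/\gamma$, so $\Phi(\lambda)$ is finite. If $\langle H(\lambda)\xi,\xi\rangle\le0$ for some nonzero $\xi\in\mathcal C$, then $\Phi(\lambda)=+\infty$, because $\langle\omega,\xi\rangle>0$ with positive probability. Hence

$$
Z_0=\operatorname{argmin}\{\Phi(\lambda)\mid\lambda\in\mathcal M_\Lambda\}
$$

is a nonempty compact convex set of multipliers satisfying SOSC. We denote the minimal value by $\Phi_*$.

## 2.2 The method with random errors

Let $\sigma_k\in(0,\bar\sigma]$, $\tau_k>0$ and $\varepsilon_k\in[0,1]$ be deterministic sequences such that

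$$
\alpha_k:=\frac{\tau_k^2}{\sigma_k}\le1,\qquad \sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\varepsilon_k\to0. \tag{2.2}
$$

Note that $\tau_k\le\sqrt{\bar\sigma}$ and $\tau_k\to0$. Let $I_k$ consist of the equality indices and of those inequality indices for which $\tilde\lambda_i^{k-1}+h_i(x^k)/\sigma_k\ge0$.

Given $\delta,R>0$, a *trajectory* is any sequence that starts from some $\tilde\lambda^0\in\Lambda$ and satisfies, for all $k\ge1$, the update (1.2) and

$$
\Big\|\frac{\partial L}{\partial x}(x^k,\lambda^k)-\tau_k\omega^k\Big\|\le\varepsilon_k\tau_k, \tag{2.3}
$$

$$
\frac{\partial^2L}{\partial x^2}(x^k,\lambda^k)+\frac1{\sigma_k}\big(h'_{I_k}(x^k)\big)^{\rm T}h'_{I_k}(x^k)\succeq-\varepsilon_kI, \tag{2.4}
$$

$$
\|x^k-\bar x\|\le\delta,\qquad\|\lambda^k\|\le R. \tag{2.5}
$$

Conditions (2.3) and (2.4) express approximate second-order stationarity for the subproblem

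$$
\text{minimize}\quad L_{\sigma_k}(x,\tilde\lambda^{k-1})-\tau_k\langle\omega^k,x\rangle . \tag{2.6}
$$

They hold with $\varepsilon_k=0$ at every local minimizer. Indeed, up to a constant, $L_{\sigma_k}(\cdot,\tilde\lambda^{k-1})$ is locally majorized by $L(\cdot,\lambda^k)+\|h_{I_k}(\cdot)-h_{I_k}(x^k)\|^2/(2\sigma_k)$, with equality at $x^k$.

The localization condition (2.5) excludes remote solutions of the subproblems. It does not require $\lambda^k$ to be near any particular multiplier. Our almost sure assertions hold on one event for all trajectories at once, so the choice of $x^k$ need not be measurable or nonanticipating.

Set

$$
w^k=\lambda^k-\tilde\lambda^{k-1},\quad s^k=\sigma_kw^k-h(x^k),\quad p^k=f'(0)+B^{\rm T}\lambda^k,\quad m_k=\|x^k\|+\tau_k .
$$

Call $s\in\mathbb R^l$ a *slack* if $s\ge0$ and $s_i=0$ for $i\le l_0$. By (1.2), $s^k$ is a slack and $\lambda_i^ks_i^k=0$ for all $i$. Moreover,

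$$
L_\sigma(x,\lambda)=\min_{s\text{ slack}}\Big\{f(x)+\langle\lambda,h(x)+s\rangle+\frac1{2\sigma}\|h(x)+s\|^2\Big\}, \tag{2.7}
$$

and for $(x,\lambda,\sigma)=(x^k,\tilde\lambda^{k-1},\sigma_k)$ the minimum is attained at $s^k$. We omit the index $k$ when no confusion can arise.

**Proposition 2.1** *There exists $R_0$ with the following property. If $\delta$ is small enough, and $\bar\sigma$ is small enough depending on $\delta$, then for any $\tilde\lambda^{k-1}\in\Lambda$ every global minimizer $x^k$ of (2.6) over the ball $\|x-\bar x\|\le\delta$ is interior, and*

$$
\|x^k-\bar x\|\le R_0\sqrt{\sigma_k},\qquad\|\lambda^k\|\le R_0 .
$$

*Thus, for $R\ge R_0$, these minimizers generate a trajectory from every $\tilde\lambda^0\in\Lambda$.*

**Proof.** By a standard consequence of SOSC (see [18, Theorem 7.4], [6]), there exist $\sigma^\circ,\gamma>0$ such that $L_{\sigma^\circ}(x,\lambda^\circ)\ge f(0)+\gamma\|x\|^2$ near $0$. On the other hand, the optimal value of (2.6) over the ball is at most $f(0)$. For $\sigma_k\le\sigma^\circ/2$, these two facts and (2.7) give

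$$
\gamma\|x^k\|^2+\tfrac14\sigma_k\|w^k\|^2\le\tau_k\|x^k\|+\sigma_k\|\tilde\lambda^{k-1}-\lambda^\circ\|\,\|w^k\|.
$$

Since $\tau_k^2\le\sigma_k$ and $\Lambda$ is bounded, $\|x^k\|^2+\sigma_k\|w^k\|^2=O(\sigma_k)$. ∎

## 2.3 Energy estimates and averaging

Fix $R\ge R_0$. Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ may depend on $R$, but not on $k$, on the trajectory, or on $\delta$ and $\bar\sigma$, which are always taken small enough.

We use Hoffman's bound [5] repeatedly: the distance to a nonempty polyhedron is at most a constant times the violation of its defining system, and the constant does not depend on the right-hand side.

Let $\mu$ be a nondecreasing modulus of continuity of $f''$ and $h''$ at $0$, with $\mu(t)\ge t$. Put

$$
r_k=\big(\mu(\|x^k\|)+\sqrt{\sigma_k}\big)\big(m_k^2+\sigma_k\|w^k\|^2\big)+\varepsilon_k\tau_km_k .
$$

Expanding (2.3), we have

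$$
p^k=\tau_k\omega^k-H(\lambda^k)x^k+O\big(\mu(\|x^k\|)\|x^k\|+\varepsilon_k\tau_k\big)=O(m_k). \tag{2.8}
$$

**Lemma 2.1** *At every iteration of a trajectory the following hold.*

*(i) There exists $\lambda'\in\mathcal M$ with $\langle\lambda',s\rangle=0$ and $\|\lambda^k-\lambda'\|=O(m)$.*

*(ii) $\langle p,x\rangle=O(r)$. Also, there exists $\hat x\in\mathcal C$ with $-s\le B\hat x\le0$, $\|x-\hat x\|\le\|x\|$ and $m\|x-\hat x\|=O(r)$.*

*(iii) For $z\in\mathcal M_\Lambda$ and $\Gamma=\langle(H(\lambda^k)-H(z))x,x\rangle$,*

$$
\sigma_k\big(\|\lambda^k-z\|^2-\|\tilde\lambda^{k-1}-z\|^2+\|w\|^2\big)+2\langle z,s\rangle=\Gamma+O(r). \tag{2.9}
$$

*If $\langle H(z)\xi,\xi\rangle\ge\gamma\|\xi\|^2$ on $\mathcal C$ for some $\gamma\in(0,1]$, then*

$$
\Gamma\le\tau\|x\|-\gamma\|x\|^2+O(r). \tag{2.10}
$$

**Proof.** Let $K'$ be the smallest face of $K$ containing $\lambda^k$. There are finitely many sets of the form $f'(0)+B^{\rm T}K'$, and all of them are closed. The one at hand contains the small vector $p$, so it contains $0$. Hoffman's bound gives $\lambda'\in\mathcal M\cap K'$ with $\|\lambda^k-\lambda'\|=O(\|p\|)$. This proves (i).

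Put $\beta=\sigma_k\|w\|+\|x\|^2$. Then $Bx=-s+O(\beta)$ and $m\beta=O(r)$. Therefore

$$
\langle p,x\rangle=\langle\lambda^k-\lambda',Bx\rangle=O(m\beta),\qquad \langle f'(0),x\rangle=-\langle\lambda',Bx\rangle=O(\beta).
$$

Let $\hat x$ be the projection of $x$ onto $\{\xi\mid -s\le B\xi\le0,\ \langle f'(0),\xi\rangle=0\}$. This polyhedron lies in $\mathcal C$ and contains $0$, and $x$ violates its constraints by $O(\beta)$. This proves (ii).

Next, since $B^{\rm T}(\lambda^k-z)=p$,

$$
\sigma_k\langle w,\lambda^k-z\rangle=\langle h(x)+s,\lambda^k-z\rangle=\langle p,x\rangle+\tfrac12\Gamma-\langle z,s\rangle+O(r),
$$

which gives (2.9). By (2.8) and (ii), $\langle H(\lambda^k)x,x\rangle=\tau\langle\omega,x\rangle+O(r)$. Comparing $x$ with $\hat x$ gives $\langle H(z)x,x\rangle\ge\gamma\|x\|^2-Cr$. These two relations imply (2.10). ∎

A *window* is a set of indices $J=\{i+1,\dots,j\}$ with $\sum_J\alpha_k\le2$. In statements about windows, $o(1)$ denotes a quantity tending to zero as $i\to\infty$, uniformly in $j$.

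**Lemma 2.2** *Along every trajectory,*

$$
\sum_{k\in J}\alpha_k\operatorname{dist}(\lambda^k,\mathcal M_\Lambda)=o(1). \tag{2.11}
$$

*Furthermore, let $\psi_k:\mathbb R^l\to\mathbb R$ be Lipschitz-continuous on bounded sets, uniformly in $k$, and let $\sum_k\alpha_k\psi_k(\lambda)$ converge for every rational $\lambda$. Then*

$$
\sum_{k\in J}\alpha_k\psi_k(\lambda^k)=o(1),\qquad \sup_{z\in\Lambda}\Big|\sum_{k\in J}\alpha_k\psi_k(z)\Big|=o(1).
$$

**Proof.** The projection of $\lambda^k\in K$ onto $\Lambda$ only truncates components at $\pm a$. Hence (A1) gives

$$
\|\lambda^k-\lambda^\circ\|^2\ge\|\tilde\lambda^k-\lambda^\circ\|^2+c\|\lambda^k-\tilde\lambda^k\|.
$$

Apply (2.9) and (2.10) with $z=\lambda^\circ$. For small $\delta$ and $\bar\sigma$, the terms $\tau\|x\|+O(r)$ are at most $\gamma\|x\|^2/2+\sigma_k\|w\|^2+C\tau^2$. Thus

$$
\|\tilde\lambda^k-\lambda^\circ\|^2+c\Big(\frac{\|x^k\|^2+\langle\lambda^\circ,s^k\rangle}{\sigma_k}+\|\lambda^k-\tilde\lambda^k\|\Big)\le\|\tilde\lambda^{k-1}-\lambda^\circ\|^2+C\alpha_k. \tag{2.12}
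$$

Consequently, the sum over any window of the expression in large parentheses is at most $C$.

Hoffman's bound and (2.8) give $\operatorname{dist}(\lambda^k,\mathcal M_\Lambda)\le C(m_k+\|\lambda^k-\tilde\lambda^k\|)$. Now (2.11) follows from the Cauchy–Schwarz inequality, since $\sum_J\alpha_k^2=o(1)$ and $\tau_k\to0$.

Let $q^k$ be the projection of $\lambda^k$ onto the affine hull of $\mathcal M$. Vectors parallel to this hull lie in $\ker B^{\rm T}$ and vanish at the inequality indices where $\lambda^\circ$ vanishes. Since $\sigma_kw^k=Bx^k+s^k+O(\|x^k\|^2)$, it follows that

$$
\|q^k-q^{k-1}\|\le\|\lambda^{k-1}-\tilde\lambda^{k-1}\|+C\,\frac{\|x^k\|^2+\langle\lambda^\circ,s^k\rangle}{\sigma_k}.
$$

So the bounded sequence $\{q^k\}$ has total variation at most $C$ on each window.

By (2.11), replacing $\lambda^k$ by $q^k$ changes $\sum_J\alpha_k\psi_k(\lambda^k)$ by $o(1)$. Fix $\epsilon>0$. Each window splits into at most $1+C/\epsilon$ intervals, on each of which $q^k$ stays within $2\epsilon$ of one member of a fixed finite set of rational points. Replacing $q^k$ by these points costs $O(\epsilon)$, and the resulting sums are $o(1)$ by the Cauchy criterion. As $\epsilon$ is arbitrary, the first assertion on $\psi_k$ follows. The same argument applied to constant sequences gives the second. ∎

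**Lemma 2.3** *Let $Z\subset\Lambda$ be nonempty and compact, let $\chi:\Lambda\to\mathbb R_+$ be continuous and positive outside $Z$, and set $D_k=\operatorname{dist}(\tilde\lambda^k,Z)^2$. If, for some $c>0$,*

$$
D_j+c\sum_{k\in J}\big(\alpha_k\chi(\tilde\lambda^k)+\|\lambda^k-\tilde\lambda^k\|^2\big)\le D_i+o(1) \tag{2.13}
$$

*on windows, then $\operatorname{dist}(\lambda^k,Z)\to0$.*

**Proof.** Suppose that $\ell=\limsup D_k>0$. Take windows with $D_j\to\ell$, $i\to\infty$ and $\sum_J\alpha_k\ge1$; they exist by (2.2). Applying (2.13) to their final segments gives $D_k\ge\ell-o(1)$ for all $k\in J$. Hence $\chi(\tilde\lambda^k)$ is bounded away from zero on these windows. Then (2.13) gives $\limsup D_i>\ell$, a contradiction.

Thus $D_k\to0$. Taking $j=i+1$ in (2.13), we also get $\lambda^k-\tilde\lambda^k\to0$. ∎

# 3 Main results

In this section (A2) holds as well. Then $\lambda^\circ$ is interior to $\Lambda$, and $\mathcal C=\ker B$. Let $P$ be the orthogonal projector onto $\ker B$. For $\lambda$ satisfying SOSC, let $A(\lambda)$ be the inverse of $PH(\lambda)P$ on $\ker B$, extended by zero on the orthogonal complement. Then

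$$
\Phi(\lambda)=\operatorname{tr}\big(\Omega A(\lambda)\big).
$$

Since $\Omega\succ0$, this is a strictly convex function of the reduced Hessian $PH(\lambda)P$. Hence $Z_0$ consists of all the points of $\mathcal M_\Lambda$ having one particular reduced Hessian.

## 3.1 The limit set

When the penalty parameter stays bounded, the response to an error lasts for more than one iteration, and the limit set is slightly different from $Z_0$. To define it, consider the compact convex set

$$
N=\{\lambda\in\mathcal M_\Lambda\mid\Phi(\lambda)\le\Phi(\lambda^\circ)+1\}.
$$

There exists $\gamma>0$ such that $\langle H(z)\xi,\xi\rangle\ge3\gamma\|\xi\|^2$ for all $z\in N$ and $\xi\in\ker B$. We keep this $\gamma$ for the rest of the section.

For $z\in N$ and $\sigma\in[0,\bar\sigma]$, consider the linear recursion

$$
H(z)y^k+B^{\rm T}\nu^k=\omega^k,\qquad By^k=\sigma(\nu^k-\nu^{k-1}),\qquad (y^k,\nu^k)\in\mathbb R^n\times\operatorname{im}B. \tag{3.1}
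$$

By SOSC, the operator $(y,\nu)\mapsto(H(z)y+B^{\rm T}\nu,By-\sigma\nu)$ on $\mathbb R^n\times\operatorname{im}B$ is invertible for $\sigma=0$. It is therefore uniformly invertible for $z\in N$ and small $\sigma$, and $\nu^{k-1}$ enters the solution with a coefficient $O(\sigma)$. Hence (3.1) has a stationary solution, bounded uniformly in $z$ and $\sigma$, with

$$
y^k=\sum_{j\ge0}Y_j\omega^{k-j},\qquad Y_0=A(z)+O(\sigma),\qquad\|Y_j\|\le(C\sigma)^j\quad(j\ge1).
$$

Its covariance $X_\sigma(z)=\sum_jY_j\Omega Y_j^{\rm T}$ is continuous in $z$ and equals $A(z)\Omega A(z)+O(\sigma)$. For $\sigma>0$, the matrix $Y_0=(H(z)+B^{\rm T}B/\sigma)^{-1}$ is nonsingular.

**Lemma 3.1** *For every sufficiently small $\sigma\ge0$ there exists $z\in N$ such that $\Phi(z)\le\Phi_*+C\sigma$ and*

$$
\operatorname{tr}\big((H(\lambda)-H(z))X_\sigma(z)\big)\le0\qquad\forall\lambda\in\mathcal M_\Lambda. \tag{3.2}
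$$

**Proof.** A variational inequality with a continuous mapping on a nonempty compact convex set has a solution [5]. So some $z\in N$ satisfies (3.2) for all $\lambda\in N$. For $\lambda\in Z_0$, convexity gives

$$
\Phi(z)-\Phi_*\le\langle\Phi'(z),z-\lambda\rangle=\operatorname{tr}\big((H(\lambda)-H(z))A(z)\Omega A(z)\big)\le C\sigma .
$$

If $C\sigma<1$, then $N$ contains a neighbourhood of $z$ in $\mathcal M_\Lambda$. Since $H$ is affine, (3.2) extends to all of $\mathcal M_\Lambda$. ∎

For each small $\sigma\ge0$ fix such a point $z_\sigma$. Let $Q=I$ if $\sigma>0$ and $Q=P$ if $\sigma=0$, and define

$$
Z_\sigma=\{z\in\mathcal M_\Lambda\mid QH(z)Q=QH(z_\sigma)Q\}.
$$

For $\sigma=0$ this agrees with the earlier definition. The set $Z_\sigma$ is a polytope contained in $N$. All its points produce the same sequence $\{y^k\}$, with the same covariance $X=QXQ$, and all of them satisfy (3.2).

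## 3.2 Almost sure convergence

Assume from now on that

$$
\sigma_k\to\sigma\ge0,\qquad\tau_k\le\tau_{k-1},\qquad\sigma_k(\tau_{k-1}-\tau_k)=o(\tau_k). \tag{3.3}
$$

For example, (2.2) and (3.3) hold for $\tau_k=\sqrt{\sigma_k/k}$, with $\sigma_k$ either constant or decreasing geometrically.

We compare a trajectory with the linear process driven by the same errors. Choose $\kappa>0$, independent of $z$ and $\sigma$, such that $\lambda^\circ+\nu^k/\kappa\in\Lambda$ always. For $z\in Z_\sigma$ put

$$
\hat\lambda^k=(1-\kappa\tau_k)z+\kappa\tau_k(\lambda^\circ+\nu^k/\kappa).
$$

The shift toward $\lambda^\circ$ ensures that $\hat\lambda^k\in\Lambda$ for large $k$, even if $z$ is on the boundary of $\Lambda$. Define

$$
d^k=x^k-\tau_ky^k,\qquad e^k=\lambda^k-\hat\lambda^k,\qquad\tilde e^k=\tilde\lambda^k-\hat\lambda^k,\qquad v^k=e^k-\tilde e^{k-1},
$$

$$
\Delta_k=H(\lambda^k)-H(z),\qquad E_k=\frac{\gamma}{\sigma_k}\|d^k\|^2+\frac12\|v^k\|^2+\|\lambda^k-\tilde\lambda^k\|^2 .
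$$

The next estimate is the key step. It requires no proximity of $\lambda^k$ to $z$.

**Proposition 3.1** *If $\delta$ and $\bar\sigma$ are small enough, then along every trajectory, for all large $k$ and uniformly in $z\in Z_\sigma$,*

$$
\|\tilde e^k\|^2-\|\tilde e^{k-1}\|^2+E_k\le\alpha_k\langle\Delta_ky^k,y^k\rangle+o(\alpha_k)+C(\tau_{k-1}-\tau_k). \tag{3.4}
$$

**Proof.** *Step 1: error equations.* Put

$$
\theta_k=\mu(\|x^k\|)\|x^k\|+(\varepsilon_k+|\sigma_k-\sigma|)\tau_k+\sigma_k(\tau_{k-1}-\tau_k).
$$

By (3.3), $\theta=\mu(\|x\|)\|x\|+o(\tau)=O(m)$. Let $C_1\ge1$ be a bound for $\|y^k\|$. If $\|x\|\le2C_1\tau$, then $\theta m=o(\tau^2)$. Otherwise $m\le3\|d\|$. In either case, for large $k$,

$$
\theta^2+\theta m\le C\mu(\delta)\|d\|^2+o(\tau^2). \tag{3.5}
$$

Since $B^{\rm T}e=p-\tau B^{\rm T}\nu$, relations (2.8) and (3.1) give

$$
B^{\rm T}e=-H(\lambda^k)d-\tau\Delta y+O(\theta)=O(m). \tag{3.6}
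$$

The dual update and the second equation in (3.1) give

$$
\sigma_kv=Bd+(h(x)-Bx)+s-b-\sigma_kt, \tag{3.7}
$$

where

$$
b=\tau_k(\sigma_k-\sigma)(\nu^k-\nu^{k-1})+\sigma_k(\tau_k-\tau_{k-1})\nu^{k-1},\qquad t=\kappa(\tau_k-\tau_{k-1})(\lambda^\circ-z).
$$

Here $b\in\operatorname{im}B$, and the vectors $b$, $\sigma_kt$ and $h(x)-Bx$ are all $O(\theta)$.

Take the inner product of (3.7) with $\lambda^\circ-\lambda'\in\ker B^{\rm T}$, where $\lambda'$ is given by Lemma 2.1(i). We get $\langle\lambda^\circ,s\rangle=O(\sigma_k\|v\|+\theta)$. By (A2), $\|s\|$ obeys the same bound. Returning to (3.7), we obtain

$$
\|Bd\|=O(\sigma_k\|v\|+\theta). \tag{3.8}
$$

*Step 2: curvature along $d$.* We claim that, for large $k$,

$$
\langle H(\lambda^k)d,d\rangle\ge-\gamma\|d\|^2-C\|d\|\,\|Bd\|. \tag{3.9}
$$

Let $\eta>0$ be a small constant. Suppose first that $\|x\|^2\le\eta\sigma_k$. For $\xi\in\ker B$ we have $\|h'(x)\xi\|\le C\|x\|\|\xi\|$, so (2.4) implies

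$$
\langle H(\lambda^k)\xi,\xi\rangle\ge-(C\mu(\delta)+C\eta+\varepsilon_k)\|\xi\|^2\ge-\gamma\|\xi\|^2,
$$

if $\eta$ and $\delta$ are small and $k$ is large. Taking $\xi=Pd$ and using $\|d-Pd\|\le C\|Bd\|$, we get (3.9).

Suppose now that $\|x\|^2>\eta\sigma_k$. Then $\tau^2\le\alpha_k\|x\|^2/\eta$. Hence $\tau=o(\|d\|)$, and $m\le2\|d\|$ for large $k$. Take the inner product of (3.6) with $d$. Since $|\langle e,Bd\rangle|\le C\|B^{\rm T}e\|\|Bd\|$, we obtain

$$
\langle H(\lambda^k)d,d\rangle\ge-C\|d\|\,\|Bd\|-(C\mu(\delta)+o(1))\|d\|^2,
$$

and (3.9) follows again.

By the choice of $\gamma$, also $\langle H(z)d,d\rangle\ge3\gamma\|d\|^2-C\|d\|\|Bd\|$. Therefore

$$
\langle(H(\lambda^k)+H(z))d,d\rangle\ge\tfrac32\gamma\|d\|^2-C\|Bd\|^2. \tag{3.10}
$$

*Step 3: the energy inequality.* Take the inner product of (3.7) with $2e$. We have

$$
\langle s,e\rangle=-\langle s,\hat\lambda^k\rangle\le0,\qquad \langle b,e\rangle=O(\theta m),\qquad 2\langle h(x)-Bx,e\rangle=\langle\Delta x,x\rangle+O(\theta m).
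$$

The second relation uses $b\in\operatorname{im}B$ and (3.6). The third uses $e=\lambda^k-z+O(\tau)$.

Now substitute (3.6) and $x=\tau y+d$. The terms containing $\langle\Delta y,d\rangle$ cancel:

$$
2\langle B^{\rm T}e,d\rangle+\langle\Delta x,x\rangle=\tau^2\langle\Delta y,y\rangle-\langle(H(\lambda^k)+H(z))d,d\rangle+O(\theta m).
$$

Using (3.5), (3.8) and (3.10), we arrive at

$$
2\sigma_k\langle v,e\rangle\le\tau^2\langle\Delta y,y\rangle-\big(\tfrac32\gamma-C\mu(\delta)\big)\|d\|^2+C\sigma_k^2\|v\|^2+o(\tau^2)+C\sigma_k(\tau_{k-1}-\tau_k).
$$

On the other hand, because $\hat\lambda^k\in\Lambda$,

$$
2\langle v,e\rangle=\|e^k\|^2-\|\tilde e^{k-1}\|^2+\|v\|^2\ge\|\tilde e^k\|^2+\|\lambda^k-\tilde\lambda^k\|^2-\|\tilde e^{k-1}\|^2+\|v\|^2 .
$$

Choose $\delta$ and $\bar\sigma$ so that $C\mu(\delta)\le\gamma/2$ and $C\bar\sigma\le1/2$. Division by $\sigma_k$ then gives (3.4). ∎

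**Theorem 3.1** *Assume (A1) and (A2), and let the errors $\omega^k$ be as in Section 2.1. For every $R\ge R_0$ there exist $\delta,\bar\sigma>0$ such that the following holds for any parameters satisfying $\sigma_k\le\bar\sigma$, (2.2) and (3.3).*

*Trajectories exist from every $\tilde\lambda^0\in\Lambda$, and with probability one every trajectory satisfies*

$$
x^k\to\bar x,\qquad\operatorname{dist}(\lambda^k,Z_\sigma)\to0 .
$$

*The set $Z_\sigma$ is deterministic and independent of the starting point. Its elements satisfy SOSC, hence are noncritical, and $\Phi\le\Phi_*+C\sigma$ on it. If $\lambda\mapsto PH(\lambda)P$ is injective on $\mathcal M$, then $\lambda^k\to z_\sigma$.*

**Proof.** Existence is Proposition 2.1, and the properties of $Z_\sigma$ were established in Section 3.1. It remains to prove convergence.

Put $u^k=y^k$ if $\sigma=0$, and $u^k=y^k-y^{k-1}$ if $\sigma>0$. In both cases $Qu^k=u^k$, and the covariance $U$ of $u^k$ satisfies

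$$
U\succeq Y_0\Omega Y_0^{\rm T}\succeq cQ .
$$

In this proof constants may depend on $\sigma$, as $\delta$ and $\bar\sigma$ are already fixed. By Lemma A.1, with probability one the series

$$
\sum_k\alpha_k\big(y^k(y^k)^{\rm T}-X\big),\qquad\sum_k\alpha_k\big(u^k(u^k)^{\rm T}-U\big) \tag{3.11}
$$

converge. Fix such a realization and any trajectory, and let $D_k=\operatorname{dist}(\tilde\lambda^k,Z_\sigma)^2$.

For a window $J=\{i+1,\dots,j\}$ take $z=\pi_{Z_\sigma}(\tilde\lambda^i)$. Apply Lemma 2.2 to $\psi_k(\lambda)=\operatorname{tr}\big(H(\lambda)(y^k(y^k)^{\rm T}-X)\big)$, and then use (3.2) and (2.11):

$$
\sum_J\alpha_k\langle\Delta_ky^k,y^k\rangle=\sum_J\alpha_k\operatorname{tr}(\Delta_kX)+o(1)\le C\sum_J\alpha_k\operatorname{dist}(\lambda^k,\mathcal M_\Lambda)+o(1)=o(1).
$$

Since $\hat\lambda^k=z+O(\tau_k)$, summation of (3.4) yields

$$
D_j+\sum_JE_k\le D_i+o(1). \tag{3.12}
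$$

We next show that $\sum_JE_k$ controls the distance to $Z_\sigma$. If $\sigma=0$, apply $P$ to (3.6) and use (3.5). This gives

$$
\alpha_k\|Q\Delta_ku^k\|^2\le CE_k+o(\alpha_k).
$$

If $\sigma>0$, subtract (3.6) at index $k-1$ from (3.6) at index $k$. In this case $\tau_{k-1}/\tau_k\to1$, and

$$
e^k-e^{k-1}=v^k-(\lambda^{k-1}-\tilde\lambda^{k-1}),\qquad\tau_k\Delta_k-\tau_{k-1}\Delta_{k-1}=O(\|e^k-e^{k-1}\|)+o(\tau_k).
$$

Together with (3.5), these relations give

$$
\alpha_k\|Q\Delta_ku^k\|^2\le C(E_k+E_{k-1})+o(\alpha_k).
$$

The term with $k=i+1$ is $O(\alpha_{i+1})=o(1)$. So in both cases

$$
\sum_J\alpha_k\|Q\Delta_ku^k\|^2\le C\sum_JE_k+o(1).
$$

The matrix $Q\Delta_kQ=Q(H(\lambda^k)-H(z_\sigma))Q$ does not depend on $z$. By Lemma 2.2 and the second series in (3.11), the left-hand side above equals

$$
\sum_J\alpha_k\operatorname{tr}(Q\Delta_kU\Delta_kQ)+o(1)\ge c\sum_J\alpha_k\|Q\Delta_kQ\|^2+o(1).
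$$

Hoffman's bound for $Z_\sigma$ gives

$$
D_k\le\operatorname{dist}(\lambda^k,Z_\sigma)^2\le C\big(\|Q\Delta_kQ\|^2+\operatorname{dist}(\lambda^k,\mathcal M_\Lambda)^2\big).
$$

In view of (2.11), we conclude that $\sum_J\alpha_kD_k\le C\sum_JE_k+o(1)$.

Thus (3.12) implies (2.13) with $\chi=\operatorname{dist}(\cdot,Z_\sigma)^2$, and Lemma 2.3 gives $\operatorname{dist}(\lambda^k,Z_\sigma)\to0$. Finally, (3.12) with $j=i+1$ shows that $d^k\to0$, and hence $x^k\to0$. ∎

For equality constraints, (A2) is automatic. The injectivity condition then holds whenever the set of multipliers satisfying SOSC is bounded, because otherwise this set would contain a line.

**Example 3.1** Let $n=2$, $l=l_0=1$, $a>1$, and

$$
f(x)=\tfrac12(x_1^2+x_2^2)+\tfrac13x_1^3,\qquad h(x)=\tfrac12(x_1^2-x_2^2).
$$

At $\bar x=0$ we have $\mathcal M=\mathbb R$ and $H(\lambda)=\operatorname{diag}(1+\lambda,1-\lambda)$. SOSC holds on $(-1,1)$, and the multipliers $\pm1$ are critical.

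Fix a small $\sigma>0$ and any $\tilde\lambda^0=-1-t_0\in[-a,-1)$. Define $t_k>0$ by $t_k+t_k^2/(2\sigma)=t_{k-1}$. Then $x^k=(t_k,0)$, $\lambda^k=-1-t_k$ is generated by the exact method. Each $x^k$ is a strict local minimizer of its subproblem, whose Hessian at $x^k$ is $\operatorname{diag}(t_k+t_k^2/\sigma,\,2+t_k)$. Since $t_k\sim2\sigma/k$, this sequence converges sublinearly, and its dual limit is critical.

Now add errors as in Theorem 3.1. Here $B=0$, so $Z_\sigma=Z_0$, and

$$
\Phi(\lambda)=\frac{\Omega_{11}}{1+\lambda}+\frac{\Omega_{22}}{1-\lambda},\qquad -1<\lambda<1 .
$$

Almost surely, every trajectory from every starting point in $[-a,a]$ satisfies

$$
\lambda^k\to\frac{\sqrt{\Omega_{11}}-\sqrt{\Omega_{22}}}{\sqrt{\Omega_{11}}+\sqrt{\Omega_{22}}}\in(-1,1).
$$

# 4 Inequality constraints without strict complementarity

If (A2) fails, the critical cone need not be a subspace, and the maximization problem in (2.1) may have several local solutions even under SOSC. We therefore specify that the subproblems are minimized globally over a ball. Assumption (A1) is then the only condition on the problem.

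**Theorem 4.1** *Assume (A1), and let the errors $\omega^k$ be as in Section 2.1. There exist $\delta,\bar\sigma>0$ such that the following holds whenever $\sigma_k\le\bar\sigma$, $\sigma_k\to0$ and (2.2) is satisfied.*

*With probability one, for every $\tilde\lambda^0\in\Lambda$ and every choice of global minimizers $x^k$ of (2.6) over the ball $\|x-\bar x\|\le\delta$,*

$$
x^k\to\bar x,\qquad\operatorname{dist}(\lambda^k,Z_0)\to0 .
$$

*In particular, every dual accumulation point minimizes $\Phi$ on $\mathcal M_\Lambda$, satisfies SOSC, and is noncritical.*

**Proof.** By Proposition 2.1, the sequence is a trajectory with $R=R_0$ and $\varepsilon_k=0$, and $x^k\to0$. Hence $r_k=o(m_k^2+\sigma_k\|w^k\|^2)$.

Choose $\gamma\in(0,1]$ such that $\langle H(\lambda)\xi,\xi\rangle\ge\gamma\|\xi\|^2$ on $\mathcal C$ for all $\lambda$ near $Z_0$. Define $\bar\varphi$ and $\bar\Phi$ as in (2.1), with the additional restriction $\|\xi\|\le2/\gamma$. These functions are convex and Lipschitz-continuous in $\lambda$, uniformly in $\omega$, and they coincide with $\varphi$ and $\Phi$ near $Z_0$. By convexity, the set of minimizers of $\bar\Phi$ on $\mathcal M_\Lambda$ is again $Z_0$.

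We claim that, uniformly in $z\in Z_0$,

$$
\|\lambda^k-z\|^2-\|\tilde\lambda^{k-1}-z\|^2\le\alpha_k\big(\bar\varphi(z,\omega^k)-\bar\varphi(\lambda^k,\omega^k)\big)+o(\alpha_k). \tag{4.1}
$$

Fix $\rho\ge4/\gamma$ such that $\gamma\rho^2/2\ge\bar\varphi(\lambda,\omega)$ whenever $\|\lambda\|\le R$ and $\|\omega\|\le1$.

*Case 1: $\|x\|>\rho\tau$.* By (2.10), for large $k$ the right-hand side of (2.9) is at most

$$
-\tfrac12\gamma\|x\|^2+\sigma_k\|w\|^2\le-\tau^2\bar\varphi(\lambda^k,\omega)+\sigma_k\|w\|^2 .
$$

Since $\langle z,s\rangle\ge0$ and $\bar\varphi(z,\omega)\ge0$, (4.1) follows.

*Case 2: $\|x\|\le\rho\tau$.* Let $\xi$ attain the maximum defining $\bar\varphi(\lambda^k,\omega)$. With $\hat x$ from Lemma 2.1(ii), set

$$
x'=\tau\xi+x-\hat x,\qquad s'=s+B\hat x-\tau B\xi .
$$

Then $s'$ is a slack, and $x'=O(\tau)$ lies in the ball for large $k$. The linear terms cancel in the difference

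$$
(h(x')+s')-(h(x)+s)=O(\tau^2).
$$

Also, $0\le s+B\hat x\le s$ and $\langle f'(0),\xi\rangle=0$ imply $\langle\lambda^k,s'\rangle=-\tau\langle p,\xi\rangle$.

Compare $(x,s)$ with $(x',s')$ by means of (2.7), expanding the penalty term at $h(x)+s=\sigma_kw$. Global minimality gives

$$
L(x,\lambda^k)-\tau\langle\omega,x\rangle\le L(x',\lambda^k)-\tau\langle p,\xi\rangle-\tau\langle\omega,x'\rangle+O(\tau^4/\sigma_k).
$$

Here $\tau^4/\sigma_k=\alpha_k\tau^2=o(\tau^2)$. Expanding $L(\cdot,\lambda^k)$ at $0$ and using Lemma 2.1(ii), we get

$$
\langle H(\lambda^k)x,x\rangle-2\tau\langle\omega,x\rangle\le-\tau^2\bar\varphi(\lambda^k,\omega)+O(r)+o(\tau^2).
$$

Since $\hat x/\tau\in\mathcal C$ and $\bar\varphi(z,\cdot)=\varphi(z,\cdot)$, we also have

$$
2\tau\langle\omega,x\rangle-\langle H(z)x,x\rangle\le\tau^2\bar\varphi(z,\omega)+O(r).
$$

The two left-hand sides add up to $\Gamma$, and $r=o(\tau^2+\sigma_k\|w\|^2)$ in the present case. Hence (2.9) gives (4.1).

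For each $\lambda$, the variables $\psi_k(\lambda)=\bar\varphi(\lambda,\omega^k)-\bar\Phi(\lambda)$ are independent, centered and uniformly bounded. Since $\sum\alpha_k^2<\infty$, almost surely $\sum\alpha_k\psi_k(\lambda)$ converges for all rational $\lambda$. Fix such a realization.

Let $D_k=\operatorname{dist}(\tilde\lambda^k,Z_0)^2$. Sum (4.1) over a window with $z=\pi_{Z_0}(\tilde\lambda^i)$, and use $\|\lambda^k-z\|^2\ge\|\tilde\lambda^k-z\|^2+\|\lambda^k-\tilde\lambda^k\|^2$. By Lemma 2.2,

$$
D_j+\sum_J\Big(\alpha_k\big(\bar\Phi(\lambda^k)-\Phi_*\big)+\|\lambda^k-\tilde\lambda^k\|^2\Big)\le D_i+o(1).
$$

Let $C_2$ exceed the Lipschitz constant of $\bar\Phi$, and put $\chi=\bar\Phi-\Phi_*+C_2\operatorname{dist}(\cdot,\mathcal M_\Lambda)$. This function is nonnegative and vanishes only on $Z_0$. By (2.11), replacing $\bar\Phi(\lambda^k)-\Phi_*$ by $\chi(\tilde\lambda^k)$ changes the sum by $o(1)$. Lemma 2.3 completes the proof. ∎

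# 5 Concluding remarks and open questions

In both theorems, almost surely, the iterates eventually remain in any prescribed neighbourhood of $\{\bar x\}\times Z_\sigma$. Every sufficiently late iterate is therefore an admissible starting point for the local superlinear convergence results of [6, 8], and for those on stabilized sequential quadratic programming in [10].

Some multiplier must satisfy SOSC if critical limits are to be avoided. To see this, let an equality-constrained trajectory with fixed $\sigma$ converge to $(\bar x,\lambda^*)$. By (2.4), $H(\lambda^*)+B^{\rm T}B/\sigma\succeq0$. If SOSC fails at $\lambda^*$, then $H(\lambda^*)\xi=0$ for some nonzero $\xi\in\ker B$, and $\lambda^*$ is critical.

The divergence of $\sum\alpha_k$ cannot be omitted either. Estimate (2.12) does not use it, and shows that a trajectory started at $\lambda^\circ$ has $\|\tilde\lambda^k-\lambda^\circ\|^2\le C\sum_j\alpha_j$. When this sum is small, the method remembers its starting point.

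The results also give information on the method without safeguards, in which $\tilde\lambda^k=\lambda^k$. Suppose that SOSC holds at some multiplier, and that (A2), (2.2) and (3.3) hold with $\sigma=0$. A sequence satisfying (2.3) and (2.4), with $x^k\to\bar x$ and $\{\lambda^k\}$ bounded, has a tail that is a trajectory for each sufficiently large integer $a$. Applying Theorem 3.1 for countably many $a$, $R$ and initial indices, we see that almost surely its dual accumulation points minimize $\Phi$ on all of $\mathcal M$. If no minimizer exists, then almost surely no such sequence exists. This happens for the problem of minimizing $x^2/2$ subject to $x^2/2=0$.

Several questions remain. We have proved no rate for the dual convergence, and no bound on the time at which the errors can be switched off. We do not know whether Theorem 4.1 extends to fixed penalty parameters. Finally, unlike [8], our analysis is restricted to optimization problems with continuous second derivatives. It is not clear what should replace $\Phi$ when the first derivatives are only Lipschitz-continuous.

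# Appendix

**Lemma A.1** *Let $\zeta^k=\sum_{j\ge0}G_j\omega^{k-j}$, where the $G_j$ are deterministic matrices with $\sum_j\|G_j\|<\infty$. If $\sum_k\alpha_k^2<\infty$, then the series*

$$
\sum_{k\ge1}\alpha_k\big(\zeta^k(\zeta^k)^{\rm T}-\mathbb E\,\zeta^k(\zeta^k)^{\rm T}\big)
$$

*converges almost surely.*

**Proof.** Its $t$-th partial sum is $\sum_{i,j\ge0}G_iS^{ij}_tG_j^{\rm T}$, where

$$
S_t^{ij}=\sum_{k=1}^t\alpha_k\big(\omega^{k-i}(\omega^{k-j})^{\rm T}-\mathbb E\,\omega^{k-i}(\omega^{k-j})^{\rm T}\big).
$$

For fixed $i,j$, this is a martingale in $t$ with respect to the filtration generated by the $\omega^k$ with $k\le t-\min\{i,j\}$. Its increments have Frobenius norm at most $2\alpha_t$. Hence it converges almost surely, and Doob's inequality gives

$$
\mathbb E\sup_t\|S_t^{ij}\|\le C\Big(\sum_k\alpha_k^2\Big)^{1/2},
$$

with $C$ independent of $i$ and $j$. Therefore $\sum_{i,j}\|G_i\|\|G_j\|\sup_t\|S_t^{ij}\|$ is almost surely finite. Dominated convergence in $(i,j)$ proves the assertion. ∎

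# References

[1] R. Andreani, E.G. Birgin, J.M. Martínez, and M.L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. *SIAM J. Optim.* 18 (2007), 1286–1309.

[2] D.P. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods.* Academic Press, New York, 1982.

[3] P. Bianchi. Ergodic convergence of a stochastic proximal point algorithm. *SIAM J. Optim.* 26 (2016), 2235–2260.

[4] A. Cabot. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. *SIAM J. Optim.* 15 (2005), 555–572.

[5] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, New York, 2003.

[6] D. Fernández and M.V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM J. Optim.* 22 (2012), 384–407.

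[7] A.F. Izmailov. On the limiting properties of dual trajectories in the Lagrange multipliers method. *Comput. Math. Math. Phys.* 51 (2011), 1–20.

[8] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Local convergence of the method of multipliers for variational and optimization problems under the sole noncriticality assumption. Preprint, Optimization Online, August 2013.

[9] A.F. Izmailov and M.V. Solodov. On attraction of Newton-type iterates to multipliers violating second-order sufficiency conditions. *Math. Program.* 117 (2009), 271–304.

[10] A.F. Izmailov and M.V. Solodov. Stabilized SQP revisited. *Math. Program.* 133 (2012), 93–120.

[11] A.F. Izmailov and E.I. Uskov. On the influence of the critical Lagrange multipliers on the convergence rate of the multiplier method. *Comput. Math. Math. Phys.* 52 (2012), 1504–1519.

[12] G.S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19 (1991), 1587–1628.

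[13] H.J. Kushner and D.S. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer, New York, 1978.

[14] Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *International Conference on Learning Representations*, 2022.

[15] K. Liu, M. Chen, S. Xiong, and Y. Xia. Equilibrium bias and convergence in augmented primal–dual dynamics with sampled constraints. arXiv:2609.13925, 2026.

[16] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18 (1990), 698–712.

[17] R.T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* 1 (1976), 97–116.

[18] R.T. Rockafellar. Lagrange multipliers and optimality. *SIAM Rev.* 35 (1993), 183–238.

[19] S.J. Wright and D. Orban. Properties of the log-barrier function on degenerate nonlinear programs. *Math. Oper. Res.* 27 (2002), 585–613.
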